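# The Cost of Positivity in Local Conditional Approximation by Gauss Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local conditional distribution of a stationary Gaussian field need not be that of a valid Gauss Markov random field (GMRF). We study the conditional log likelihood that is lost by insisting on a valid stationary GMRF, in the worst case over fields on $\mathbb Z^2$ with a continuous positive spectrum. Let the local distribution use a square of radius $m$, let the GMRF use a square of radius $N$, and put $H=N-2m+1$. The worst-case loss is infinite for $N<2m$. For $N\ge 2m$ it lies between $\log(1+\lfloor m/H\rfloor)$ and $\log(1+m/H)$, so it is known exactly whenever $H$ divides $m$. For $N\ge3m$ it equals $(m/N)^3$ up to absolute constant factors. With coarse models of order two, three or four, the loss is unbounded already for second order GMRFs subsampled once.

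## 1 Introduction

GMRF models [18] are used in image analysis mainly through their local conditional distributions. These distributions predict a pixel from its neighbors, and they are all that a relaxation algorithm evaluates. When a field is not Markov, as is usual after subsampling, it is therefore natural to replace it by a GMRF that predicts each pixel equally well. However, the coefficients of a GMRF must satisfy a positivity condition, and the best prediction coefficients may violate it. We begin with the earlier work on such approximations.

One group of methods matches covariances. Lakshmanan and Derin [11] fitted GMRFs to coarse resolution fields by preserving the covariances between neighbors, and Besag and Kooperberg [3] used the same principle in spatial statistics. Rue and Tjelmeland [13] fitted the correlation function over a longer range.

A second group matches conditional distributions, following the pseudo likelihood of Besag [2]. Krishnamachari and Chellappa [10] proposed the *local conditional distribution invariance* approximation for subsampled GMRFs, which minimizes a conditional Kullback-Leibler (KL) distance. If the regression coefficients satisfy the positivity condition, the distance is zero. Otherwise their algorithm performs a constrained descent, for which no error bound is given. From numerical comparisons of spectra, they recommend a coarse model whose order exceeds the fine order by at most one.

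That noncausal least squares models can be invalid has long been known; see Jain [7]. Cressie and Verzelen [6] fitted GMRFs by a closely related least squares criterion. Verzelen [16] showed that, under a diagonal dominance assumption on the field, the constrained optimum coincides with the regression coefficients. Wiesel and Hero [17] and Meng et al. [12] assembled precision matrices from local covariance matrices in order to estimate a graphical model from samples. We know of no earlier sharp bound on the cost of positivity for a general field.

In this paper we determine how far the approximation of [10] can be improved, by any estimator and with any enlargement of a square neighborhood. The results concern the worst case over stationary Gaussian fields on $\mathbb Z^2$ with continuous positive spectra.

1. For convex neighborhoods, the loss is bounded if and only if the neighborhood is at least doubled (Claim 1). It is unbounded at the orders recommended in [10], even for second order GMRFs subsampled once (Claim 2).
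2. For squares of radii $m$ and $N=2m+H-1$, where the positive integer $H$ divides $m$, the loss is exactly $\log(1+m/H)$ (Claim 3). It is attained by one matrix inversion, namely by Capon's spectrum [4] regarded as a GMRF. For example, a $5\times5$ GMRF loses at most one bit per pixel against the $3\times3$ conditional distribution, and one bit cannot be improved.
3. For $N\ge3m$ the loss is of exact order $(m/N)^3$ (Claim 4). Capon's spectrum does not achieve this rate, and a different construction is given.

Section 2 defines the loss and reduces it to a problem about polynomials. Section 3 gives the examples of unbounded loss, and Section 4 gives the exact values. Section 5 proves the cubic law, and Section 6 is a summary.

## 2 GMRFs and the Positivity Condition

### 2.1 Interpolators and GMRFs

Write $\langle f\rangle$ for the mean of a $2\pi$-periodic function of one or two variables, and put $f_-=\max(-f,0)$. Let $\mathcal S$ be the set of continuous, even, strictly positive periodic functions of $\omega=(\omega_1,\omega_2)$. Throughout, $X$ is a zero mean stationary Gaussian field on $\mathbb Z^2$ with law $p$ and power spectrum $S\in\mathcal S$.

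A *window* is a finite set $A=-A\subset\mathbb Z^2$ containing $0$. Its neighborhood is $A\setminus\{0\}$. A window is *convex* if it contains all lattice points of its convex hull. We use the squares $B_m=\{-m,\dots,m\}^2$, $m\ge1$, and the usual windows $A_1,\dots,A_5$ of orders one to five. The latter are defined by $r_1^2+r_2^2\le1,2,4,5,8$ respectively. Thus $A_2=B_1$, $A_5=B_2$ and $A_3=A_1+A_1$.

Let $\mathcal T(A)$ be the space of real even trigonometric polynomials with frequencies in $A$. Any $P\in\mathcal T(A)$ with $\langle P\rangle>0$ can be written as

$$P(\omega)=\langle P\rangle\Big(1-\sum_{r\in A\setminus\{0\}}\theta_r\cos(r\cdot\omega)\Big),\qquad\theta_r=\theta_{-r}.$$

It defines an interpolator with mean square error

$$e_S(P)=E\Big[X_0-\sum_r\theta_rX_r\Big]^2=\frac{\langle P^2S\rangle}{\langle P\rangle^2}.\tag{1}$$

By a GMRF on $A$ we mean a field whose spectrum is proportional to $1/P$, where $P\in\mathcal T(A)$ satisfies the *positivity condition* $P>0$. Its conditional mean at the origin is $\sum_r\theta_rx_r$, and its conditional variance is a free parameter.

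The field subsampled $k$ times is $X^{(k)}_r=X_{2^kr}$. For $k=1$ its spectrum satisfies

$$S^{(1)}(2\omega)=\frac14\sum_{j\in\{0,1\}^2}S(\omega+\pi j).\tag{2}$$

### 2.2 Loss Due to Positivity

For windows $A$ and $B$, put

$$\sigma^2(S,A)=\min_{P\in\mathcal T(A),\ \langle P\rangle>0}e_S(P),\qquad \sigma_+^2(S,B)=\inf_{Q\in\mathcal T(B),\ Q>0}e_S(Q).$$

The best interpolator is unique and hence symmetric. So $\sigma^2(S,A)$ is the conditional variance of $X_0$ given its neighbors in $A$. By continuity, $\sigma_+^2(S,B)$ is the minimum of $e_S$ over

$$\mathcal K_B=\{Q\in\mathcal T(B):Q\ge0,\ \langle Q\rangle=1\}.$$

This set is convex. It is compact because the Fourier coefficients of its members are bounded by one.

Let $q$ range over the GMRFs on $B$. Optimizing the conditional variance of $q$ gives

$$\mathcal L(S;A,B):=\inf_qE_p\log\frac{p(X_0\mid X_r,\ r\in A\setminus\{0\})}{q(X_0\mid X_r,\ r\in B\setminus\{0\})}=\log\frac{\sigma_+(S,B)}{\sigma(S,A)}.\tag{3}$$

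For $B=A$ this is the conditional KL distance minimized in Eq. (8) of [10]. Taking $B$ larger lets the GMRF pay for positivity with extra neighbors. Our subject is the worst-case loss

$$\mathcal L(A,B)=\sup_{S\in\mathcal S}\mathcal L(S;A,B).$$

White noise shows that $\mathcal L(A,B)\ge0$.

**Remarks:**

1. For any fixed $k$, the supremum is unchanged if $S$ is restricted to $k$ times subsampled GMRFs of arbitrary finite order. Indeed, $1/S$ is a uniform limit of positive even polynomials $R$, and Eq. (3) is continuous under uniform convergence of $\log S$. The spectrum $1/R(\omega)$ results from subsampling the GMRF with spectrum $1/R(2^k\omega)$.
2. In [10] the lattice is a finite torus, and positivity is imposed at its frequencies. For fixed $S$, the toroidal versions of $\sigma$ and $\sigma_+$ converge to ours as both sides of the torus grow. This holds because the Riemann sums converge and the normalized feasible polynomials form bounded sets with limit points in $\mathcal K_B$. Every example below therefore persists on sufficiently large tori.

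### 2.3 Reduction to Polynomials

The spectrum can be eliminated from the problem. Define

$$\mu_B(P)=\max\{\langle Q\rangle:Q\in\mathcal T(B),\ 0\le Q\le|P|\}.$$

**Lemma 1:** For all windows $A$ and $B$,

$$e^{-\mathcal L(A,B)}=\inf\Big\{\frac{\mu_B(P)}{\langle P\rangle}:P\in\mathcal T(A),\ \langle P\rangle>0\Big\}.\tag{4}$$

**Proof:** Call the right side $\gamma$, and suppose first that $\gamma>0$. Given $S$, let $P$ be the best interpolator on $A$, and let $Q$ attain $\mu_B(P)$. Then $e_S(Q)\le\gamma^{-2}e_S(P)$ by Eq. (1). Hence $e^{-\mathcal L(A,B)}\ge\gamma$, which is also trivially true for $\gamma=0$.

Conversely, suppose that $\kappa=e^{\mathcal L(A,B)}$ is finite, and fix $P\in\mathcal T(A)$ with $\langle P\rangle=1$. For $Q\in\mathcal K_B$ and $S\in\mathcal S$ with $\langle S\rangle=1$, put

$$\Phi(Q,S)=\langle(Q^2-\kappa^2P^2)S\rangle.$$

For each $S$ we have $\min_Q\Phi(Q,S)\le0$. The function $\Phi$ is continuous, convex in $Q$ and affine in $S$. Both domains are convex and the first is compact. The minimax theorem [14] therefore gives a single $Q$ with $\sup_S\Phi(Q,S)\le0$.

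Concentrating $S$ near $\pm\omega$ shows that $Q(\omega)\le\kappa|P(\omega)|$ for every $\omega$. Thus $\mu_B(P)\ge1/\kappa$. ∎

We also regard trigonometric polynomials as Laurent polynomials in $z=e^{i\omega_1}$ and $w=e^{i\omega_2}$. Irreducibility refers to the ring $\mathbb C[z^{\pm1},w^{\pm1}]$.

**Lemma 2:** Let $P$ be a real irreducible trigonometric polynomial that takes both signs. If a trigonometric polynomial $Q\ge0$ vanishes at all real zeros of $P$, then $Q=P^2U$ for a trigonometric polynomial $U\ge0$.

**Proof:** Inside a period square, join a disc where $P>0$ to a disc where $P<0$ by infinitely many disjoint segments. Each segment contains a point at which $P$ changes sign. Call this infinite set of points $Z$.

Coprime polynomials in two variables have finitely many common zeros. So $Q=PR$, and $R$ is real for real $\omega$. Since $PR\ge0$ and $P$ changes sign at each point of $Z$, the polynomial $R$ vanishes on $Z$. Hence $R=PU$. Finally, $U\ge0$ on the dense set where $P\ne0$, and so everywhere. ∎

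**Lemma 3:** If $A$ spans $\mathbb R^2$, the irreducible polynomials whose coefficients are nonzero at every point of $A$ are dense in $\mathcal T(A)$.

**Proof:** We use Bertini's theorem in the following form [8, Theorem 6.3]. Let $(f_1,\dots,f_n)$ be a morphism from a smooth irreducible complex variety to $\mathbb C^n$ whose image has dimension at least two. Then the subscheme $a_0+\sum a_jf_j=0$ is reduced and irreducible for all $a$ in a nonempty Zariski open subset of $\mathbb C^{n+1}$.

Apply this on $(\mathbb C^*)^2$ to the functions $z^{r_1}w^{r_2}+z^{-r_1}w^{-r_2}$, one for each pair $\pm r\in A\setminus\{0\}$. The morphism has finite fibers because $A$ spans the plane. Nonvanishing of the coefficients is also a Zariski open condition, and the real points of a nonempty Zariski open set are dense in $\mathbb R^{n+1}$. ∎

## 3 Neighborhoods Resulting in Unbounded Loss

An unconstrained interpolator can cancel a sharp ridge of the spectrum with a simple zero. A nonnegative polynomial needs a double zero, which takes twice the degree.

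**Case 1: Arbitrary fields**

**Claim 1:** Let $A$ be a window and $B$ a convex window. Then $\mathcal L(A,B)<\infty$ if and only if $A+A\subseteq B$.

**Proof:** Suppose $A+A\subseteq B$, and take $Q=P^2/\max|P|$ in Eq. (4). This is the familiar passage to a simultaneous autoregression [1]. Since $\max|P|\le(|A|\langle P^2\rangle)^{1/2}$, we get $\langle Q\rangle\ge|A|^{-1/2}\langle P\rangle$. So the loss is finite.

Suppose $A+A\not\subseteq B$. By taking midpoints, we see that some $a\in A$ has $2a$ outside the convex hull of $B$. Let $P=1+2\cos(a\cdot\omega)$, and let $Q\in\mathcal T(B)$ satisfy $0\le Q\le|P|$. Then $Q$ and $\nabla Q$ vanish wherever $e^{ia\cdot\omega}$ equals $\zeta=e^{2\pi i/3}$ or $\bar\zeta$.

Group the frequencies of $Q$ by cosets of $\mathbb Za$:

$$Q(\omega)=\sum_te^{it\cdot\omega}F_t(e^{ia\cdot\omega}),$$

where $t$ runs over coset representatives and the $F_t$ are Laurent polynomials. The functions $e^{it\cdot\omega}$ are distinct characters of the group $\{\omega:e^{ia\cdot\omega}=1\}$. They are therefore linearly independent on each translate of this group. Applying this first to $Q$ and then to $\nabla Q$ shows that every $F_t$ has double zeros at $\zeta$ and $\bar\zeta$.

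If some $F_t$ is nonzero, its extreme exponents differ by at least four. Then there are $b,b'\in B$ with $b-b'=ja$ and $j\ge4$. The convex hull of $B=-B$ contains $0$ and $(b-b')/2$, and hence $2a$, which is a contradiction. So $\mu_B(P)=0$, and Lemma 1 applies. ∎

**Case 2: A second order GMRF subsampled once**

Let

$$\psi(\omega)=\cos\frac{\omega_1+\omega_2}2-\sqrt2\cos\frac{\omega_1-\omega_2}2,\qquad S_\epsilon=\frac1{\psi^2+\epsilon},\quad\epsilon>0.$$

This is the spectrum of a second order GMRF, since

$$2\psi^2=3+\cos(\omega_1+\omega_2)+2\cos(\omega_1-\omega_2)-2\sqrt2(\cos\omega_1+\cos\omega_2).$$

**Claim 2:** As $\epsilon\to0$, the quantity $\sigma(S^{(1)}_\epsilon,A_2)$ stays bounded and $\sigma_+(S^{(1)}_\epsilon,A_4)$ tends to infinity. Consequently, the minimum conditional KL distance $\mathcal L(S^{(1)}_\epsilon;A_j,A_j)$ tends to infinity for each of the orders $j=2,3,4$.

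**Proof:** Multiplying the four aliases of $\psi$ gives

$$8\prod_{j\in\{0,1\}^2}\psi(\omega+\pi j)=2\big[\cos(\omega_1+\omega_2)-2\cos(\omega_1-\omega_2)\big]^2-2=P(2\omega),\tag{5}$$

where

$$P(\omega)=3+\cos(\omega_1+\omega_2)+4\cos(\omega_1-\omega_2)-4\cos\omega_1-4\cos\omega_2.$$

By Eqs. (2) and (5), $P^2S_\epsilon^{(1)}\le64\max|\psi|^6$. Since $P\in\mathcal T(A_2)$ and $\langle P\rangle=3$, the first assertion follows.

The polynomial $P$ takes both signs, because $P(\pi/3,-\pi/3)=-2$. Also

$$2zwP=(z-2)^2w^2-(4z^2-6z+4)w+(2z-1)^2.$$

The coefficients of this quadratic in $w$ have no common factor. Its discriminant $32z(z-1)^2$ is not a square in $\mathbb C(z)$. So $P$ is irreducible.

Suppose that $\sigma_+(S_\epsilon^{(1)},A_4)$ is bounded along a sequence $\epsilon\to0$. A subsequence of the minimizers converges to some $Q\in\mathcal K_{A_4}$. Eq. (2) and Fatou's lemma give

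$$\big\langle Q(2\omega)^2/\psi(\omega)^2\big\rangle<\infty.$$

Near a zero $\omega_0$ of $\psi$ we have $\psi(\omega)=O(|\omega-\omega_0|)$, and $|\omega-\omega_0|^{-2}$ is not locally integrable in the plane. Hence $Q(2\omega_0)=0$. By Eq. (5), $Q$ vanishes at every real zero of $P$. Lemma 2 gives $Q=P^2U$, with $U$ even and nonzero.

The largest value of $r_1+r_2$ over the frequencies of a polynomial is additive under multiplication. It is $4$ for $P^2$, at least $0$ for $U$, and at most $3$ for $Q\in\mathcal T(A_4)$. This contradiction proves the second assertion. The last one follows from $A_2\subseteq A_j\subseteq A_4$. ∎

## 4 Minimax Markov Approximations

### 4.1 Averaged Inverse Covariance Approximation

Let $W$ be a finite set of sites with $W-W\subseteq B$. The following estimator needs neither a positivity test nor an iteration.

**Algorithm:**

1. Form the covariance matrix $\Sigma$ of $(X_j)_{j\in W}$, and compute $K=\Sigma^{-1}$.
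2. Put $Q_W(\omega)=|W|^{-1}\sum_{j,l\in W}K_{jl}e^{i(j-l)\cdot\omega}$.
3. Output the GMRF with the coefficients $\theta_r$ of $Q_W$ and conditional variance $e_S(Q_W)$.

Since $K$ is real, symmetric and positive definite, $Q_W$ belongs to $\mathcal T(B)$ and is positive. Up to scale, $1/Q_W$ is the spectral estimate of Capon [4].

**Lemma 4:** Suppose that a fraction $\alpha>0$ of the sites $j\in W$ satisfy $j+A\subseteq W$. Then, for every $S\in\mathcal S$,

$$\sqrt{e_S(Q_W)}\le\kappa\,\sigma(S,A),\qquad\kappa=\tfrac12\big(1+\alpha^{-1/2}\big).$$

**Proof:** Put $t_j=\sigma(S,A)\sqrt{K_{jj}}$. The conditional variance of $X_j$ given the rest of $W$ is $1/K_{jj}$. So $t_j\ge1$ whenever $j+A\subseteq W$.

The polynomial $Q_W$ is the average of the polynomials $R_j=\sum_lK_{jl}e^{i(j-l)\cdot\omega}$. These satisfy

$$\langle R_j\rangle=K_{jj},\qquad\langle|R_j|^2S\rangle=(K\Sigma K)_{jj}=K_{jj}.$$

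The triangle inequality in $L^2(S)$ therefore gives

$$\frac{\sqrt{e_S(Q_W)}}{\sigma(S,A)}\le\frac{\sum_jt_j}{\sum_jt_j^2}.$$

The function $\kappa t^2-t$ is at least $\kappa-1$ for $t\ge1$, and at least $-1/(4\kappa)$ for all $t$. Since $4\kappa(\kappa-1)=(1-\alpha)/\alpha$,

$$\frac1{|W|}\sum_j(\kappa t_j^2-t_j)\ge\alpha(\kappa-1)-\frac{1-\alpha}{4\kappa}=0.\qquad∎$$

### 4.2 Exact Values of the Loss

**Claim 3:** (a) Let $m,H\ge1$ be integers and $N=2m+H-1$. Then

$$\log\Big(1+\Big\lfloor\frac mH\Big\rfloor\Big)\le\mathcal L(B_m,B_N)\le\log\Big(1+\frac mH\Big).$$

In particular, $\mathcal L(B_m,B_{2m})=\log(m+1)$.

(b) For $j=3,4,5$, we have $\mathcal L(A_1,A_j)=\log\frac{1+\sqrt5}2$.

The algorithm of Section 4.1 achieves the upper bounds in both parts.

**Proof:** For the upper bound in (a), take $W=\{0,\dots,N\}^2$. Then $\alpha=(H/(2m+H))^2$ and $\kappa=1+m/H$. For (b), take $W=A_1$, so that $W-W=A_3$ and $\alpha=1/5$.

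For the lower bound in (a), we may assume $\ell=\lfloor m/H\rfloor\ge1$. Write $D_\ell(x)=\sum_{|j|\le\ell}e^{ijx}$ for the Dirichlet kernel. Put $n=2\ell+1$ and

$$P(\omega)=n+D_\ell(H\omega_1)D_\ell(H\omega_2)\in\mathcal T(B_m).$$

Let $\Gamma$ be the grid $(2\pi/H)\{0,\dots,H-1\}^2$. Then

$$\langle P\rangle=n+1,\qquad\langle P^2\rangle=2n(n+1),\qquad P=n(n+1)\ \text{ on }\Gamma.\tag{6}$$

Moreover $\min P\le0$, because $D_\ell(0)=n$ and $D_\ell(3\pi/n)=-1/\sin(3\pi/(2n))\le-1$.

Lower the constant term slightly and apply Lemma 3. This gives irreducible polynomials $P_\nu\in\mathcal T(B_m)$ that converge to $P$, take both signs, and have all their coefficients nonzero. Let $Q_\nu$ attain $\mu_{B_N}(P_\nu)$. By Lemma 2,

$$Q_\nu=P_\nu^2U_\nu,\qquad U_\nu\ge0,\qquad|P_\nu|U_\nu\le1.$$

Comparing extreme exponents in each variable shows that $U_\nu$ has frequencies in $\{-(H-1),\dots,H-1\}^2$. This has two consequences.

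First, $\langle U_\nu\rangle$ equals the average of $U_\nu$ over $\Gamma$. So

$$\langle U_\nu\rangle\le\frac{1+o(1)}{n(n+1)}.$$

Second, the frequencies of $P^2$ lie in $H\mathbb Z^2$, so $\langle P^2U_\nu\rangle=\langle P^2\rangle\langle U_\nu\rangle$.

Since $P_\nu\to P$ uniformly and $U_\nu\ge0$, it follows that

$$\langle Q_\nu\rangle=\big(\langle P^2\rangle+o(1)\big)\langle U_\nu\rangle\le2+o(1).$$

Lemma 1 now gives $e^{-\mathcal L(B_m,B_N)}\le2/(n+1)=1/(\ell+1)$.

For (b), take $n=\sqrt5$, $H=1$, $\Gamma=\{0\}$ and

$$P=n+1+2\cos\omega_1+2\cos\omega_2.$$

Then Eq. (6) holds and $\min P<0$. Choose the $P_\nu$ in $\mathcal T(A_1)$. For $Q_\nu\in\mathcal T(A_j)\subseteq\mathcal T(B_2)$ the factor $U_\nu$ is constant, and the same calculation gives $e^{-\mathcal L(A_1,A_j)}\le2/(1+\sqrt5)$. ∎

Table 1 collects the values given by Claims 1 and 3 for the smallest windows.

| Order of $A$ | $B=A_1$ or $A_2$ | $B=A_3$ or $A_4$ | $B=A_5$ |
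|---|---|---|---|
| 1 | $\infty$ | $\log\frac{1+\sqrt5}2$ | $\log\frac{1+\sqrt5}2$ |
| 2 | $\infty$ | $\infty$ | $\log2$ |

Table 1: The worst-case loss $\mathcal L(A,B)$.

**Comments:**

1. The lower bounds apply to every estimator, even one that knows $S$ completely. The upper bounds also apply to the exact constrained minimization of [10], when it is performed on $B$.
2. The algorithm of Section 4.1 can lose an amount of order $N^{-2}$ on a fixed GMRF. Let $P=1+\rho^2-2\rho\cos\omega_1$ with $0<\rho<1$, let $S=1/P$, and let $W=\{0,\dots,N\}^2$. The tridiagonal inverse covariance of a first order autoregression shows that $Q_W$ is proportional to $P+a$, where $a=(1-\rho^2)/N$. Hence
$$\frac{e_S(Q_W)}{\sigma^2(S,B_1)}=1+\frac{a^2(\langle P\rangle\langle S\rangle-1)}{(\langle P\rangle+a)^2},$$
where $\langle P\rangle\langle S\rangle>1$. The next section shows that the best rate is faster.

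## 5 Approximation on Large Neighborhoods

**Claim 4:** There is an absolute constant $c_0$ such that, for all integers $m\ge1$ and $N\ge3m$,

$$\Big(\frac mN\Big)^3\le\mathcal L(B_m,B_N)\le c_0\Big(\frac mN\Big)^3.$$

The lower bound comes from two nearby simple zeros of $P$. For the upper bound we construct a polynomial that is close to $|P|$ except where $P$ is small relative to its derivatives. The error near simple zeros is paid for by the surplus $\langle|P|\rangle-\langle P\rangle=2\langle P_-\rangle$, and the remaining error is cubic.

### 5.1 The Lower Bound

Put $\ell=\lfloor N/m\rfloor$, and let $P_\delta=\cos\delta-\cos(m\omega_1)$ for small $\delta>0$. Take a polynomial attaining $\mu_{B_N}(P_\delta)$. Average it over $\omega_2$ and over the shifts of $\omega_1$ by multiples of $2\pi/m$. The result has the same mean and is of the form $T_\delta(m\omega_1)$, where $T_\delta$ has degree at most $\ell$ and

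$$0\le T_\delta(x)\le|\cos\delta-\cos x|.$$

Since $T_\delta'(\pm\delta)=0$, the function $T_\delta''$ has a zero in $[-\delta,\delta]$. Let $T$ be a subsequential limit of $T_\delta$ as $\delta\to0$. Then $0\le T\le1-\cos x$ and $T''(0)=0$. Thus $R=1-\cos x-T$ is nonnegative, with $R(0)=0$ and $R''(0)=1$.

By the Fejér-Riesz theorem [15, Section 1.2], $R(x)=|\sum_{j=0}^\ell h_je^{ijx}|^2$ for some coefficients $h_j$. The conditions at $0$ give $\sum h_j=0$ and

$$\frac12=\Big|\sum_j\Big(j-\frac\ell2\Big)h_j\Big|^2\le\frac{\ell(\ell+1)(\ell+2)}{12}\langle R\rangle.$$

Lemma 1 gives $e^{-\mathcal L(B_m,B_N)}\le\langle T\rangle=1-\langle R\rangle$. Therefore

$$\mathcal L(B_m,B_N)\ge\langle R\rangle\ge\frac6{\ell(\ell+1)(\ell+2)}\ge\frac1{\ell^3}\ge\Big(\frac mN\Big)^3.$$

### 5.2 Estimates Near Zeros

**Lemma 5:** Let $f$ be a real trigonometric polynomial of one variable. For $\tau>0$ and $M\ge8$,

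$$\big\langle|f|\,\mathbf 1\{|f|\le\tau^2|f''|\}\big\rangle\le6\tau^3\langle|f'''|\rangle,\tag{7}$$

$$\big\langle|f|\,\mathbf 1\{|f|\le\tau|f'|\}\big\rangle\le\frac{32}M\langle f_-\rangle+56M^2\tau^3\langle|f'''|\rangle.\tag{8}$$

**Proof:** We may assume that $f$ is not constant. We first recall a standard sublevel estimate (see [5]). If $|f''|>t$ on an interval, the part of that interval where $|f|\le\beta$ has measure at most $4\sqrt{\beta/t}$. Indeed, if the measure exceeds $2\Delta$, this set contains three points spaced at least $\Delta$ apart. The second divided difference of $f$ at these points has absolute value above $t/2$ and at most $2\beta/\Delta^2$. So $\Delta<2\sqrt{\beta/t}$.

Let $E$ be the set in Eq. (7), within one period. Let $\nu(t)$ be the number of arcs of the circle that make up $\{|f''|>t\}$. Since $f''$ has a zero, counting the level crossings of $|f''|$ gives

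$$2\int_0^\infty\nu(t)\,dt=\int_0^{2\pi}|f'''|.$$

On $E\cap\{t<|f''|\le2t\}$ we have $|f|\le2t\tau^2$. By the sublevel estimate, this set has measure at most $6\tau\nu(t)$. Hence

$$\int_E|f|\le\tau^2\int_E|f''|=2\tau^2\int_0^\infty\big|E\cap\{t<|f''|\le2t\}\big|\,dt\le6\tau^3\int_0^{2\pi}|f'''|.$$

This is Eq. (7).

For Eq. (8), put $\rho=M\tau$ and $J(x)=\int_{x-\rho}^{x+\rho}|f'''|$. Divide the points with $|f(x)|\le\tau|f'(x)|$ into three classes.

(i) Suppose $|f'(x)|\le4\rho|f''(x)|$. Then $|f(x)|\le4M\tau^2|f''(x)|$. By Eq. (7), these points contribute at most $48M^{3/2}\tau^3\langle|f'''|\rangle$.

(ii) Suppose $|f'(x)|\le4\rho J(x)$. These points contribute at most $4\tau\rho\langle J\rangle=8M^2\tau^3\langle|f'''|\rangle$.

(iii) Otherwise, for $|y-x|\le\rho$,

$$|f'(y)-f'(x)|\le\rho\big(|f''(x)|+J(x)\big)<\tfrac12|f'(x)|.$$

Move from $x$ in the direction in which $f$ decreases. At distances between $\rho/2$ and $\rho$, the value of $f$ is at most $(\tau-\rho/4)|f'(x)|\le-\rho|f'(x)|/8$. Consequently

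$$|f(x)|\le\tau|f'(x)|\le\frac{16\tau}{\rho^2}\int_{x-\rho}^{x+\rho}f_-.$$

These points contribute at most $(32/M)\langle f_-\rangle$. Adding the three contributions proves Eq. (8). ∎

### 5.3 The Upper Bound

Fix $P\in\mathcal T(B_m)$ with $\langle P\rangle>0$, and an integer $n$ with $\lambda=n/m\ge16$. The letter $c$ denotes absolute constants that may change from line to line.

We use Bernstein's inequality in $L^1$ [19, Chapter X], which states that $\langle|f'|\rangle\le m\langle|f|\rangle$ for a trigonometric polynomial $f$ of degree at most $m$. Applied in each variable, it gives

$$\langle|(y\cdot\nabla)^3P|\rangle\le(m\|y\|_1)^3\langle|P|\rangle,\qquad y\in\mathbb R^2.\tag{9}$$

**Step 1: An approximate sign of $P$.** Let $\mathcal H$ be the space of complex trigonometric polynomials with frequencies in $B_n$. We use the inner product $(g,h)=\langle g\bar h\rangle$ and its norm $\|\cdot\|$. Put $d=2n+1$ and $d'=2n+2m+1$.

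Define $\chi_\omega\in\mathcal H$ by $(h,\chi_\omega)=h(\omega)$, so that $\|\chi_\omega\|=d$. Let $G$ be the positive definite operator on $\mathcal H$ with $(Gh,h)=\|Ph\|^2$. Set

$$U(\omega)=\frac{(G^{-1/2}\chi_\omega,\chi_\omega)}{dd'},\qquad u=PU.$$

The matrix of $G$ in the Fourier basis is real and symmetric. Hence $U\in\mathcal T(B_{2n})$. Also $U>0$, so $u$ has the sign of $P$.

For $h\in\mathcal H$, the product $Ph$ has at most $d'^2$ frequencies. Thus

$$|P(\omega)h(\omega)|\le d'\|Ph\|=d'\|G^{1/2}h\|.$$

Taking $h=G^{-1}\chi_\omega$ gives $|P(\omega)|\,\|G^{-1/2}\chi_\omega\|\le d'$. By the Cauchy-Schwarz inequality, $|u|\le1$.

In the other direction,

$$|h(\omega)|^2\le(G^{1/2}h,h)(G^{-1/2}\chi_\omega,\chi_\omega)\le\|Ph\|\,\|h\|\,dd'\,U(\omega).$$

So every nonzero $h\in\mathcal H$ gives the bound

$$|u(\omega)|\ge\frac{|h(\omega)|^2}{dd'\|h\|^2}\cdot\frac{|P(\omega)|\,\|h\|}{\|Ph\|}.\tag{10}$$

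**Step 2: A test polynomial at each scale.** Let $s$ be a power of two with $16\le s\le\lambda$. Put $b=\lfloor n/s\rfloor\ge n/(2s)$ and $n'=n-5b$. Define

$$g(y)=\prod_{j=1,2}D_{n'}(y_j)\Big(\frac{D_b(y_j)}{2b+1}\Big)^5,\qquad h=g(\cdot-\omega)\in\mathcal H.$$

Then $g(0)=(2n'+1)^2$ and $g(0)/d\le\|g\|\le2n'+1$. It follows that

$$\frac{|h(\omega)|^2}{dd'\|h\|^2}\ge\frac{(2n'+1)^2}{dd'}\ge1-\frac{10b+m}n\ge1-\frac{11}s,\qquad\frac{d'}{\|h\|}\le4.\tag{11}$$

On $[-\pi,\pi]$, the $j$th factor of $g$ is bounded in absolute value by $cn\min(1,(b|y_j|)^{-5})$. Write $\langle\cdot\rangle_y$ for the mean over $y\in[-\pi,\pi]^2$. Then

$$\big\langle\|y\|_1^l\,|g(y)|\big\rangle_y\le cn^2b^{-2-l}\le c(s^3/n)^l,\qquad l=1,2,3.\tag{12}$$

The polynomial $(P-P(\omega))h$ has at most $d'^2$ nonzero coefficients, each bounded by its $L^1$ norm. With Eq. (11), this gives

$$\frac{\|(P-P(\omega))h\|}{\|h\|}\le4\big\langle|P(\omega+y)-P(\omega)|\,|g(y)|\big\rangle_y.\tag{13}$$

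Let $R(\omega,y)$ be the remainder after the quadratic Taylor polynomial of $P$ at $\omega$:

$$R(\omega,y)=\frac12\int_0^1(1-t)^2(y\cdot\nabla)^3P(\omega+ty)\,dt.$$

Put $R_s(\omega)=\langle|R(\omega,y)g(y)|\rangle_y$. By Eqs. (9) and (12),

$$\langle R_s\rangle\le cs^9\lambda^{-3}\langle|P|\rangle.\tag{14}$$

**Step 3: The exceptional sets.** Put $\tau=s^4/n$. For $v\in\{(1,0),(0,1),(1,1)\}$, write $\partial_v=v\cdot\nabla$. Let $E_s$ be the union of the seven sets

$$\{|P|\le\tau|\partial_vP|\},\qquad\{|P|\le\tau^2|\partial_v^2P|\},\qquad\{|P|\le sR_s\}.$$

Let $\omega\notin E_s$. Then $P(\omega)\ne0$, and the first derivatives of $P$ at $\omega$ are bounded by $|P(\omega)|/\tau$. The second derivatives are bounded by $2|P(\omega)|/\tau^2$, because

$$2\partial_{(1,0)}\partial_{(0,1)}=\partial_{(1,1)}^2-\partial_{(1,0)}^2-\partial_{(0,1)}^2.$$

Taylor's formula and Eq. (12) now bound the right side of Eq. (13) by $c|P(\omega)|/s$. So the second factor in Eq. (10) is at least $1/(1+c/s)$. Together with Eq. (11), this proves

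$$1-|u(\omega)|\le c/s,\qquad\omega\notin E_s.\tag{15}$$

To bound the contribution of $E_s$, apply Lemma 5 to $f(x)=P(\omega+xv)$, average over $\omega$, and use Eq. (9). This handles six of the seven sets, and Eq. (14) handles the seventh. Since $m\tau=s^4/\lambda$, we obtain, for every $M\ge8$,

$$\langle|P|\mathbf 1_{E_s}\rangle\le\frac cM\langle P_-\rangle+cM^2s^{12}\lambda^{-3}\langle|P|\rangle.\tag{16}$$

**Step 4: Sharpening.** We improve $u$ by composing it with a polynomial, as in the filter sharpening of Kaiser and Hamming [9]. Let

$$\phi(t)=\frac{\int_0^t(1-x^2)^{12}dx}{\int_0^1(1-x^2)^{12}dx},\qquad Q=P\,\phi(u)=|P|\,\phi(|u|).$$

The polynomial $\phi$ is odd and increasing, and has degree $25$. It satisfies $0\le1-\phi(t)\le c(1-t)^{13}$ on $[0,1]$. Since $m+25(2n+m)\le52n$, we have

$$Q\in\mathcal T(B_{52n}),\qquad0\le Q\le|P|,\qquad|P|-Q\le c|P|(1-|u|)^{13}.$$

Next, with $s$ ranging over the powers of two in $[16,\lambda]$,

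$$(1-|u|)^{13}\le c\lambda^{-13}+c\sum_ss^{-13}\mathbf 1_{E_s}.\tag{17}$$

If $\omega$ lies in no $E_s$, this follows from Eq. (15) at the largest scale. Otherwise, let $s$ be the smallest scale with $\omega\in E_s$. For $s>16$ use Eq. (15) at scale $s/2$, and for $s=16$ use $1-|u|\le1$.

Multiply Eq. (17) by $|P|$, take means, and apply Eq. (16). The sum of $1/s$ over these scales is less than one. Hence there is an absolute constant $c_1$ such that, for every $M\ge8$,

$$\langle|P|-Q\rangle\le\frac{c_1}M\langle P_-\rangle+c_1M^2\lambda^{-3}\langle|P|\rangle.$$

Fix $M=\max(8,c_1)$, and put $\varepsilon=c_1M^2\lambda^{-3}$. Using $|P|=P+2P_-$, we get

$$\langle Q\rangle\ge(1-\varepsilon)\langle P\rangle+(1-2\varepsilon)\langle P_-\rangle.\tag{18}$$

Finally, take $n=\lfloor N/52\rfloor$. If $N/m$ exceeds a suitable absolute constant, then $\lambda\ge16$ and $\varepsilon\le1/2$. Eq. (18) and Lemma 1 give

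$$\mathcal L(B_m,B_N)\le-\log(1-\varepsilon)\le2\varepsilon\le c(m/N)^3.$$

In the remaining range, $N/m$ lies between $3$ and an absolute constant, and Claim 3 gives $\mathcal L(B_m,B_N)\le\log2$. Enlarging $c_0$ completes the proof of Claim 4. ∎

**Remark:** The polynomial $Q$ is computed from $P$ alone. It therefore gives the stated interpolation error simultaneously for all fields whose best interpolator on $B_m$ is $P$. For a given field, adding a small constant makes $Q$ strictly positive at an arbitrarily small further loss.

## 6 Summary

We have studied the worst-case cost of requiring a local conditional approximation to be a valid GMRF, over stationary Gaussian fields on $\mathbb Z^2$ with continuous positive spectra. For square windows the loss is infinite when $N<2m$. For all $N\ge2m$, Claims 3 and 4 show that it lies within absolute constant factors of

$$\log\Big(1+\Big(\frac m{N-2m+1}\Big)^3\Big).$$

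When $N-2m+1$ divides $m$, the loss is known exactly and the averaged inverse covariance approximation is minimax.

These are worst-case statements about the conditional KL criterion. They do not conflict with the good experimental results of [10] on particular textures, and they do not bound segmentation error. The exact loss for other pairs $(m,N)$ and the best constant in the cubic law are not determined here.
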